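# One-Unit Kernel Contrasts, Fisher Information and a Dual Entropy Power Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bach and Jordan suggested extracting a single independent component by minimizing the dependence between a projection of the data and its orthogonal complement. We ask what happens to this dependence as more sources enter the projection. Although the projection becomes Gaussian, the dependence does not fade. For $m$ identically distributed sources with equal weights, the mutual information is nondecreasing in $m$ and tends to $\frac12\log J$, where $J$ is the standardized Fisher information of a source. The monotonicity rests on a new entropy power inequality, dual to that of Artstein, Ball, Barthe and Naor, in which conditioning replaces summation. For smooth light-tailed sources, we find the limit of the whole canonical correlation spectrum and of the unregularized kernel generalized variance. For a Gaussian kernel regularized at level $m^{-\gamma}$, we show that the role of $J$ is taken by the polynomial Fisher information of degree $\lfloor\gamma\rfloor$.

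## 1 Introduction

In independent component analysis (ICA), one observes an unknown invertible mixture

$$y=As \tag{1}$$

of independent sources $s=(s_1,\dots,s_m)$. After whitening, a candidate component has the form $x=w^Ts$ for a unit vector $w$. What remains of the data is the orthogonal projection $z=s-xw$.

The usual methods for finding one component at a time measure the non-Gaussianity of $x$ alone. Their behavior in high dimension has been studied closely (Auddy and Yuan, 2023, Ricci et al., 2025), and the central limit theorem drives such measures to zero as $w$ spreads out (see, e.g., Bi et al., 2026). At the end of their paper on kernel ICA, Bach and Jordan (2001) propose a different *one-unit contrast*: the dependence between $x$ and $z$. They measure it by the first kernel canonical correlation or by the kernel generalized variance (KGV), their surrogates for the mutual information.

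Does this contrast also vanish when many sources are mixed? If it did, the worst directions would be almost global minimizers. There is reason to expect this. Orthogonal projections of a white Gaussian vector are independent, and for most $w$ the regression of $z$ on $x$ is nearly zero (Hall and Li, 1993).

We show that the mutual information moves in the opposite direction. Take identically distributed sources and equal weights, so that $x$ is a multiple of the sample mean and $z$ is the vector of residuals. Their mutual information $M_m$ satisfies

$$0=M_1\le M_2\le M_3\le\cdots,\qquad M_m\to\tfrac12\log J. \tag{2}$$

In the decomposition $M_m=h(x)-h(x\mid z)$, the first entropy is nondecreasing by the theorem of Artstein et al. (2004). Our main result implies that the second is nonincreasing. It holds for arbitrary weights and for sources with different distributions.

We then turn to the contrasts based on canonical correlations. Without regularization, and under a tail condition, the $j$th canonical correlation tends to $(1-1/J)^{j/2}$. With regularization the collapse does occur, and we determine the scales at which it ends. For symmetric sources, the regularization parameter must be about $m^{-3}$ or smaller before the kernel canonical correlation detects any dependence in a random direction.

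Section 2 collects definitions and known facts. We prove monotonicity in Section 3, compute the limits in Section 4, and treat regularization in Section 5. Section 6 discusses related work. Two estimates are proved in the appendices.

## 2 Background

Throughout, the sources are independent, with mean zero, variance one, and densities of finite entropy. All contrasts are population quantities.

### 2.1 One-unit contrast functions

We write $M(w)$ for the mutual information between $x$ and $z$. Their *canonical correlations* are

$$\rho_j(w)=\sup_{\mathcal E}\ \min_{0\ne f\in\mathcal E}\frac{\|E[f(x)\mid z]\|_2}{\|f(x)\|_2},\qquad j\ge1,$$

where $\mathcal E$ ranges over $j$-dimensional spaces of centered square-integrable functions. Thus $\rho_1$ is the maximal correlation. It equals the unregularized $\mathcal F$-correlation for Gaussian kernels, whose feature spaces are dense in $L^2$. The unregularized form of the KGV contrast is

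$$\mathcal I(w)=-\frac12\sum_{j\ge1}\log\big(1-\rho_j(w)^2\big).$$

Since step functions are also dense in $L^2$, this is the supremum over discretizations that Bach and Jordan call the *Gaussian mutual information*.

### 2.2 Entropy power

Let $N(U)=e^{2h(U)}/(2\pi e)$, and define $N(U\mid U')$ in the same way from the conditional entropy. Say that a collection $\mathcal C$ of nonempty subsets of $\{1,\dots,m\}$ has *degree at most $r$* if no index belongs to more than $r$ of them. For such a collection, and for independent $U_k$ with densities and finite variances,

$$N\Big(\sum_{k=1}^mU_k\Big)\ge\frac1r\sum_{S\in\mathcal C}N\Big(\sum_{k\in S}U_k\Big). \tag{3}$$

This is due to Artstein et al. (2004) for the subsets of size $m-1$, and to Madiman and Barron (2007) in general.

Write $\operatorname{mmse}(U\mid U')=E\operatorname{var}(U\mid U')$. If $U$ has a density and finite variance, and $\xi$ is an independent standard Gaussian, then (Guo et al., 2005)

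$$\log N(U)=\int_0^\infty\Big(\operatorname{mmse}(U\mid\sqrt\tau\,U+\xi)-\frac1{1+\tau}\Big)d\tau. \tag{4}$$

### 2.3 Fisher information

If $U$ has an absolutely continuous density $p$, its Fisher information is $J(U)=E\psi(U)^2$, where $\psi=-p'/p$ is the score. Otherwise $J(U)=\infty$. In both cases (Huber, 1981, Section 4.4),

$$J(U)=\sup_{\phi\in C_c^\infty}\frac{(E\phi'(U))^2}{\operatorname{var}\phi(U)}. \tag{5}$$

We have $N(U)\le\operatorname{var}U$. The inequalities of Stam (1959) state that, for independent $U$ and $U'$,

$$N(U)\ge\frac1{J(U)},\qquad\frac1{J(U+U')}\ge\frac1{J(U)}+\frac1{J(U')}. \tag{6}$$

## 3 Monotonicity under mixing

Sources of weight zero do not affect the contrast, so we fix a vector $w$ with no zero entry. In this section it need not have unit norm. For a nonempty set $S$ of indices, let $w_S$ and $s_S$ be the corresponding subvectors, and put

$$t_S=\frac{w_S^Ts_S}{|w_S|^2},\qquad z_S=s_S-t_Sw_S,\qquad B_S=\frac1{N(t_S\mid z_S)}.$$

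Let $M_S$ be the mutual information between $t_S$ and $z_S$. This is the contrast of the direction obtained by deleting the sources outside $S$. We drop the subscript when $S=\{1,\dots,m\}$.

These quantities are finite. Indeed, $h(t_S\mid z_S)=h(s_S)-h(z_S)-\log|w_S|$, where $h(z_S)$ is computed in $w_S^\perp$, and finite variance bounds $h(z_S)$ and $h(t_S)$ from above.

### 3.1 A dual entropy power inequality

**Theorem 1 (Dual entropy power inequality)** *If $\mathcal C$ has degree at most $r$, then*

$$\frac1{N(t\mid z)}\ \ge\ \frac1r\sum_{S\in\mathcal C}\frac1{N(t_S\mid z_S)}. \tag{7}$$

For standard Gaussian sources $B_S=|w_S|^2$, so equality holds whenever each index is covered exactly $r$ times.

The proof uses the quantities $R_S=\operatorname{mmse}(t_S\mid z_S)$ and two lemmas. The first is the inequality of Kagan et al. (2014) for Pitman estimators, whose short proof we recall.

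**Lemma 2** *If $\mathcal C$ has degree at most $r$ and $\sum_{S\in\mathcal C}\lambda_S=1$, then $R\le r\sum_{S\in\mathcal C}\lambda_S^2R_S$.*

**Proof** Let $e_S=t_S-E[t_S\mid z_S]$. Replacing $s$ by $s+uw$ leaves $z_S$ fixed and adds $u$ to both $e_S$ and $t$. Hence $t-\sum_S\lambda_Se_S$ is a function of $z$, and $R\le E(\sum_S\lambda_Se_S)^2$.

Each $e_S$ is centered and depends only on $s_S$. In the orthogonal (Hoeffding) decomposition of functions of independent variables, the component indexed by a given set is therefore nonzero for at most $r$ of the $e_S$. Apply the Cauchy–Schwarz inequality to each component and sum. ■

The second lemma recovers $B_S$ from the effect of appending Gaussian sources. Define

$$R_S(\tau)=\operatorname{mmse}\big(t_S\mid z_S,\ \sqrt\tau\,t_S+\xi\big).$$

**Lemma 3** *Let $S^+$ be obtained by appending to $S$ finitely many new independent standard Gaussian sources whose squared weights sum to $\tau$. Then $R_{S^+}=R_S(\tau)$. Moreover, as $L\to\infty$,*

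$$\int_0^LR_S(\tau)\,d\tau=\log L-\log B_S+o(1). \tag{8}$$

**Proof** After a rotation of the new sources, only one of them has nonzero weight. Call it $-\xi$; its weight is $\sqrt\tau$. The others can be discarded by independence.

Knowing $z_{S^+}$ amounts to knowing all linear forms in $(s_S,-\xi)$ that vanish at $(w_S,\sqrt\tau)$. These are spanned by the coordinates of $z_S$ and by $\sqrt\tau\,t_S+\xi$. The difference $t_{S^+}-t_S$ is one such form, which proves the first claim.

For the second claim, apply (4) to the conditional distribution of $t_S$ given $z_S$. If $v$ is the conditional variance, the integrand is at most $v/(1+\tau v)-1/(1+\tau)$. Its positive part thus has integral at most $\log^+v$, which has finite mean. We may therefore average over $z_S$ under the integral sign:

$$-\log B_S=\int_0^\infty\Big(R_S(\tau)-\frac1{1+\tau}\Big)d\tau.$$

This gives (8). ■

**Proof of Theorem 1** Put $\bar B=r^{-1}\sum_SB_S$ and $b_S=B_S/\bar B$. Both $z_S$ and $t-t_S$ are functions of $z$. Hence $h(t\mid z)=h(t_S\mid z)\le h(t_S\mid z_S)$, that is, $B\ge B_S$. We may thus assume that every $b_S\le1$.

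Lay half-open arcs of lengths $b_S$ end to end around a circle of circumference one. No arc overlaps itself and the total length is $r$, so each point lies in exactly $r$ arcs. The endpoints cut the circle into finitely many pieces.

Fix $\tau>0$. To each piece, of length $c$ say, attach a new standard Gaussian source of weight $\sqrt{\tau c}$. Enlarge each $S$ by the sources on its arc. The enlarged collection still has degree at most $r$. The set $S$ has gained squared weight $b_S\tau$, and the full set has gained $\tau$. Lemmas 2 and 3, with $\lambda_S=b_S/r$, give

$$R(\tau)\le\sum_S\lambda_S\,b_SR_S(b_S\tau).$$

Integrating over $[0,L]$ and using (8), we obtain

$$\log L-\log B\le\sum_S\lambda_S\log\frac{b_SL}{B_S}+o(1)=\log L-\log\bar B+o(1).$$

Thus $B\ge\bar B$. ■

### 3.2 Consequences for the contrast

**Theorem 4 (Monotonicity)** *If $\mathcal C$ has degree at most $r$, then*

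$$|w|^2e^{M}\ \ge\ \frac1r\sum_{S\in\mathcal C}|w_S|^2e^{M_S}. \tag{9}$$

**Proof** Since $M_S=h(t_S)-h(t_S\mid z_S)$, we have $|w_S|^2e^{M_S}=\big(N(w_S^Ts_S)\,B_S\big)^{1/2}$. Multiply (3) by (7) and apply the Cauchy–Schwarz inequality. ■

Let $w$ be a unit vector with $m\ge2$, and let $M_{-k}$ be the contrast after deleting source $k$. Then (9) gives

$$e^{M(w)}\ge\sum_{k=1}^m\frac{1-w_k^2}{m-1}\,e^{M_{-k}},$$

and the coefficients sum to one. So in any mixture of any sources, some source can be deleted without increasing the contrast. For identically distributed sources with equal weights, we get the monotonicity in (2).

Theorem 1 also has a consequence outside ICA. Observe $y_k=\theta+s_k$, where the $s_k$ have a common density $p$. Predict $y_{m+1}$ from the first $m$ observations by the density $Z_{m+1}/Z_m$, where $Z_m=\int\prod_{k\le m}p(y_k-u)\,du$. This predictor is minimax for Kullback–Leibler loss (Liang and Barron, 2004).

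For $w=(1,\dots,1)$ we have $h(t\mid z)=E\log\big(Z_m/\prod_kp(s_k)\big)$. Writing $B_m$ for the corresponding value of $B$, the minimax risk is therefore

$$\frac12\log\frac{B_{m+1}}{B_m}\ \ge\ \frac12\log\Big(1+\frac1m\Big).$$

Among location families with finite variance and entropy, the Gaussian family is thus the easiest to predict at every sample size.

## 4 The limit of many sources

From now on the sources have a common distribution, which does not depend on $m$. We write $J=J(s_1)\in[1,\infty]$ and $q=1-1/J$. Limits are taken along any sequence of unit vectors with $\|w\|_\infty\to0$.

### 4.1 Mutual information

The dependence survives because $z_k=s_k-w_kx$. The value of $x$ shifts each coordinate of $z$ slightly, and a nonlinear statistic can add up these shifts.

**Lemma 5** *Let $\phi$ satisfy $E\phi(s_1)=0$ and $E\phi'(s_1)=E\phi(s_1)^2=c>0$. Assume either that $\phi'$ and $\phi''$ are bounded, or that $\phi$ is a polynomial and $s_1$ has moments of all orders. Then*

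$$T:=-\frac1c\sum_kw_k\phi(z_k)=x-\frac1c\sum_kw_k\phi(s_k)+o_{L^2}(1).$$

*Consequently $(x,T)$ converges in distribution to a centered Gaussian pair $(X,Y)$ with $EX^2=1$ and $E(X-Y)^2=1/c$.*

**Proof** We have $\sum_kw_k\phi(z_k)=\sum_kw_k\phi(s_k)-xD$, where

$$D=\sum_kw_k^2\int_0^1\phi'(s_k-uw_kx)\,du.$$

The sum $D_0=\sum_kw_k^2\phi'(s_k)$ has mean $c$ and variance $O(\|w\|_\infty^2)$.

In the first case, $D$ is bounded and $|D-D_0|=O(\|w\|_\infty|x|)$, so $D\to c$ in probability. The variables $x^2$ are uniformly integrable, because $x$ converges to a standard Gaussian and $Ex^2=1$. Hence $x(D-c)\to0$ in $L^2$.

In the second case, Hölder's inequality shows that all moments of $x$, $D$ and $(D-D_0)/\|w\|_\infty$ stay bounded, and the same conclusion follows. The last claim is Lindeberg's theorem. ■

**Theorem 6** *For every unit vector, $M(w)\le\frac12\log J$. As $\|w\|_\infty\to0$,*

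$$M(w)\to\tfrac12\log J\qquad\text{and}\qquad\liminf\rho_j(w)^2\ge q^j\quad\text{for all }j.$$

*The case $J=\infty$ is included.*

**Proof** Suppose first that $J<\infty$. Given $z$, the density of $x$ is proportional to $\prod_kp(z_k+xw_k)$. Its score is $\Psi=\sum_kw_k\psi(s_k)$, so its Fisher information has mean $E\Psi^2=J$. By (6) and Jensen's inequality, $N(x\mid z)\ge1/J$. Together with $N(x)\le1$, this gives the upper bound.

For the lower bounds we may assume $1<J\le\infty$. Centering and rescaling the functions in (5), we can apply Lemma 5 with $c>1$ approaching $J$. The correlation $\varrho$ of $(X,Y)$ satisfies $1-\varrho^2\le E(X-Y)^2=1/c$. Since $T$ is a function of $z$, and mutual information is lower semicontinuous under weak convergence,

$$\liminf M(w)\ge-\tfrac12\log(1-\varrho^2)\ge\tfrac12\log c.$$

The canonical correlations of $(X,Y)$ are $|\varrho|^j$, attained by Hermite polynomials. Approximate the first $j$ of these, on each side, by bounded continuous functions. The covariance matrices of those functions of $(x,T)$ converge, so $\liminf\rho_j(w)\ge|\varrho|^j$. Now let $c\to J$. ■

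For example, $M_m$ increases to $\frac12\log2$ for double exponential sources, and to infinity for uniform sources.

### 4.2 Canonical correlations and generalized variance

An upper bound on the canonical correlations requires control of the tails. Take Student sources and $m\ge2$ equal weights. As $L\to\infty$, the events $\{|x|>L\}$ and $\{|z|>\sqrt{m-1}\,L\}$ both agree with $\{\max_k|s_k|>\sqrt m\,L\}$ up to events of relatively negligible probability. Hence $\rho_1=1$, although $J$ is finite.

Call the source density $p=e^{-V}$ *regular* if, for some $\beta<\infty$:

- $V$ is twice continuously differentiable and $|V''|\le\beta$;
- for every real $\eta$, the tilted density proportional to $e^{\eta u}p(u)$ exists and has variance at most $\beta$.

This covers all densities with $1/\beta\le V''\le\beta$. It also covers every sum of a bounded variable and an independent nondegenerate Gaussian, such as a finite mixture of Gaussians with a common variance.

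**Theorem 7 (Limiting spectrum)** *For regular sources, $\sum_j|\rho_j(w)^2-q^j|\to0$. In particular,*

$$\rho_1(w)\to\sqrt{1-\frac1J},\qquad\mathcal I(w)\to-\frac12\log\prod_{j\ge1}(1-q^j).$$

**Proof** Regularity gives $J=EV''(s_1)\le\beta$, so $q<1$. In Appendix A we prove that

$$\limsup\sum_j\rho_j(w)^2\le J-1=\sum_{j\ge1}q^j. \tag{10}$$

By Theorem 6 and dominated convergence, $\sum_j(q^j-\rho_j^2)_+\to0$. Together with (10), this gives convergence in $\ell^1$. The limit of $\mathcal I$ follows because $u\mapsto\log(1-u)$ is Lipschitz on $[0,(1+q)/2]$. ■

The first factor of the product is $1-q=1/J$. In this limit the first canonical correlation alone therefore gives the mutual information exactly, as $-\frac12\log(1-\rho_1^2)$. The generalized variance overestimates it for every non-Gaussian regular source.

## 5 Regularization

Let $\mathcal F$ be the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel of width $\sigma$ on the line. Distances between independent copies of $z$ are of order $\sqrt m$, so on $w^\perp$ we use the RKHS $\mathcal G$ of the kernel $\exp(-|z-z'|^2/2\ell^2)$ with $\ell=\sigma\sqrt m$. With one parameter for each space, the regularized criterion of Bach and Jordan (2001, Section 4.3) is

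$$\rho_{\kappa',\kappa}(w)=\sup_{f\in\mathcal F,\,g\in\mathcal G}\frac{\operatorname{cov}(f(x),g(z))}{(\operatorname{var}f(x)+\kappa'\|f\|_{\mathcal F}^2)^{1/2}\,(\operatorname{var}g(z)+\kappa\|g\|_{\mathcal G}^2)^{1/2}}.$$

Assume that $s_1$ has moments of all orders. For $d\ge1$, let $\psi_d$ be the unique polynomial of degree at most $d$ such that $E[\psi_d\phi]=E\phi'$ for all polynomials $\phi$ of degree at most $d$. Expectations here are taken under the law of $s_1$. Then

$$E\psi_d=0,\qquad E[s_1\psi_d]=1,\qquad J_d:=E\psi_d^2=E\psi_d'.$$

The number $J_d$ is the *polynomial Fisher information* from the theory of polynomial Pitman estimators (Kagan, 1966). It is the supremum in (5) taken over polynomials of degree at most $d$. It equals one exactly when the first $d+1$ moments of $s_1$ are Gaussian.

Call a sequence of unit vectors *spread* if $\|w\|_\infty\le m^{-1/2}\log m$ and $\sum_kw_k=o(\sqrt m)$. Uniformly random directions almost surely satisfy these conditions for large $m$.

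**Theorem 8 (Regularized limit)** *Let $w$ be spread, and let $\kappa=m^{-\gamma}$ with $d<\gamma<d+1$ for an integer $d\ge1$. For every fixed $\kappa'>0$,*

$$\limsup_{m\to\infty}\rho_{\kappa',\kappa}(w)\le\sqrt{1-1/J_d}.$$

*Moreover,*

$$\lim_{\kappa'\to0}\ \liminf_{m\to\infty}\rho_{\kappa',\kappa}(w)=\sqrt{1-1/J_d}.$$

**Proof** Put $\Psi_d=\sum_kw_k\psi_d(s_k)$. The pair $(x,\Psi_d-x)$ converges, with all its moments, to a pair $(X,X')$ of independent centered Gaussians with variances $1$ and $J_d-1$.

*Upper bound.* Call $g$ *admissible* if $\operatorname{var}g+\kappa\|g\|_{\mathcal G}^2\le1$. Fix $F\in C_c^\infty(\mathbb R)$, and set

$$f(x)=xF(x)-F'(x),\qquad U=F(x)\Psi_d-F'(x)=f(x)+F(x)(\Psi_d-x).$$

In Appendix B we prove that

$$\operatorname{cov}(U,g)\to0\quad\text{uniformly over admissible }g. \tag{11}$$

Hence $|\operatorname{cov}(f(x),g)|\le\|f(x)-U/J_d\|_2+o(1)$. Gaussian integration by parts gives $Ef(X)^2=EF(X)^2+EF'(X)^2$, and so

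$$\|f(x)-U/J_d\|_2^2\to\Big(1-\frac1{J_d}\Big)^2Ef(X)^2+\frac{J_d-1}{J_d^2}EF(X)^2\le\Big(1-\frac1{J_d}\Big)Ef(X)^2.$$

The functions $f$ obtained in this way are all the functions in $C_c^\infty$ with $Ef(X)=0$. They are dense among centered square-integrable functions of $X$. Therefore, for every bounded continuous $f$,

$$\limsup_m\ \sup_{g\text{ admissible}}\operatorname{cov}(f(x),g)^2\le(1-1/J_d)\operatorname{var}f(X). \tag{12}$$

Now let $f_m$ satisfy $\operatorname{var}f_m(x)+\kappa'\|f_m\|_{\mathcal F}^2\le1$. These functions are uniformly bounded and uniformly Lipschitz. Every subsequence thus has a further subsequence converging locally uniformly to a bounded continuous $f$. Along it, $\|f_m(x)-f(x)\|_2\to0$, so $\operatorname{var}f(X)\le1$. The upper bound follows from (12).

*Lower bound.* We may assume $J_d>1$. Take $T$ from Lemma 5 with $\phi=\psi_d$, and let

$$g=e^{1/(2\sigma^2)}\,e^{-|z|^2/(2\ell^2)}\,T.$$

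The functions $e^{-|z|^2/(2\ell^2)}z^\alpha/(\ell^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of the Gaussian RKHS on $\mathbb R^m$ (Steinwart et al., 2006), and restriction to $w^\perp$ does not increase norms. Hence $\|g\|_{\mathcal G}^2=O(m^d)$ and $\kappa\|g\|_{\mathcal G}^2\to0$.

The factor multiplying $T$ is bounded and tends to one in probability, so $g=x-\Psi_d/J_d+o_{L^2}(1)$. Thus $(x,g)$ converges, with its second moments, to a Gaussian pair of correlation $\sqrt{1-1/J_d}$. Choose a fixed $f\in\mathcal F$ with $E(f(X)-X)^2$ arbitrarily small. Then let $m\to\infty$ and $\kappa'\to0$, in this order. ■

The criterion is nonincreasing in $\kappa$, and $J_1=1$. With constant regularization it therefore tends to zero in a random direction, which is also its value at a true source. For symmetric sources $J_2=1$ as well, and the same collapse occurs for every $\gamma<3$. If their kurtosis is nonzero, then $J_3>1$ and the exponent $3$ is sharp.

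## 6 Conclusions

The dependence between a mixture and its orthogonal complement persists as the mixture becomes Gaussian. Its mutual information grows to a limit set by the Fisher information. A regularized Gaussian kernel detects the part of that information carried by polynomials, and gains one degree for each power of $m$ in $1/\kappa$.

The closest earlier result to Theorem 1 is that of Kagan et al. (2014), who proved its analog for conditional variances. For disjoint sets, Theorem 1 is a rewriting of the conditional entropy power inequality. For singletons, it is also a case of the inequality of Zamir and Feder (1993). The disjoint case gives $M_{2m}\ge M_m$, but the comparison of consecutive values of $m$ needs overlapping sets. To our knowledge, that case is new.

Two ideas in the proof are borrowed from work on (3). Tulino and Verdú (2006) passed from estimation errors to entropies by means of (4). Madiman and Barron (2007) shared auxiliary Gaussians among overlapping sets. In those proofs, the Gaussians smooth a sum. Here they serve as further observations of a location parameter.

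The value of the limit in Theorem 6 is in line with classical results on the Pitman estimator (Port and Stone, 1974) and on posterior entropy (Clarke and Barron, 1990). The bound $N(x\mid z)\ge1/J$ is a form of the inequality of Efroimovich (1979). Maximal correlations were computed for nested sums by Dembo et al. (2001), whereas Theorem 7 concerns a sum and all of its residuals. That kernel methods in high dimension see only polynomials of bounded degree is known in regression (Ghorbani et al., 2021), and Theorem 8 shows how this phenomenon governs the one-unit contrast.

Several questions remain. First, our results concern population contrasts, and we have not determined the sample size needed at a given $\kappa$. Second, we do not know whether $\mathcal I$ shares the monotonicity of $M$. Finally, multidimensional ICA calls for a version of Theorem 1 in which the line spanned by $w$ is replaced by an arbitrary subspace.

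## A The sum of squared canonical correlations

We prove (10). Constants $C$ depend only on $\beta$, and $\|w\|_\infty$ is assumed small. Let $p_w$ be the density of $x$, and let $p(x\mid z)$ be its conditional density. Computing the Hilbert–Schmidt norm of the conditional expectation operator gives

$$1+\sum_j\rho_j^2=E\,\frac{p(x\mid z)}{p_w(x)}=\int K(a)\,da,\qquad K(a)=E[\,p(x\mid z)\mid x=a\,].$$

Let $\Psi=\sum_kw_kV'(s_k)$. By Taylor's formula,

$$\frac1{p(x\mid z)}=\int e^{-\sum_k[V(s_k+uw_k)-V(s_k)]}\,du=\int e^{-u\Psi-u^2D(u)/2}\,du, \tag{13}$$

where $D(u)=\sum_kw_k^2V''(\tilde s_k)$ and $\tilde s_k$ lies between $s_k$ and $s_k+uw_k$. Since $D\le\beta$,

$$p(x\mid z)\le\sqrt{\beta/2\pi}\;e^{-\Psi^2/2\beta}. \tag{14}$$

### A.1 Tilted distributions

Let $P_\eta$ be the law of $s$ tilted by $e^{\eta x}$. The coordinates remain independent, and the conditional law given $x$ is unchanged.

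Under $P_\eta$, the score of $s_k$ is $V'(s_k)-\eta w_k$. It has mean zero and variance $E_\eta V''(s_k)\le\beta$. By (6) and regularity, the variance of $s_k$ lies in $[1/\beta,\beta]$, and so does that of $x$. The logarithmic moment generating function of each $s_k$ has second derivative at most $\beta$. Hence the third absolute central moments are bounded uniformly in $\eta$.

Consider a partial sum $\sum_{k\in S}w_ks_k$ with $|w_S|^2\ge1/3$, and let $\nu$ be its density under $P_\eta$. By (6), its Fisher information is at most $3\beta$. The Cauchy–Schwarz inequality gives

$$\int_a^b|\nu'|\le\Big(3\beta\int_a^b\nu\Big)^{1/2}.$$

Consequently $\nu\le C$ and $|\nu(a)-\nu(b)|\le C|a-b|^{1/2}$.

This equicontinuity, combined with the Berry–Esseen theorem, shows that the density of $x$ under $P_\eta$ is within $o(1)$ of the Gaussian density with the same mean and variance. The error is uniform in the argument and in $\eta$. In particular, the density is at least $1/C$ at its mean, and $p_w$ converges uniformly to the standard Gaussian density.

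### A.2 The tails

Given $a\ne0$, choose $\eta$ with $E_\eta x=a$. The variance bounds show that such an $\eta$ exists and that $|\eta|\ge|a|/\beta$.

Split the indices into two sets, each of squared weight at least $1/3$. Then $\Psi-\eta=\sum_kw_k(V'(s_k)-\eta w_k)$ splits into two sums, each centered under $P_\eta$ with variance at most $\beta$. If $|\Psi|<|\eta|/2$, one of these sums exceeds $|\eta|/4$ in absolute value. Each of the two events has $P_\eta$-probability at most $16\beta/\eta^2$.

Conditioning on $x=a$ multiplies these probabilities by at most $C$. Indeed, each event depends on one set of indices, the independent contribution of the other set to $x$ has density at most $C$, and $x$ has density at least $1/C$ at $a$. By (14),

$$K(a)\le C\eta^{-2}+Ce^{-\eta^2/8\beta}\le Ca^{-2}. \tag{15}$$

### A.3 The center

The function $V''$ is bounded and continuous, with $EV''(s_1)=J$. Hence $D(u)\to J$ in probability, uniformly on bounded sets of $u$. Restrict the integral in (13) to a large interval and use the tightness of $\Psi$. This gives

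$$p(x\mid z)\le\sqrt{J/2\pi}\;e^{-\Psi^2/2J}+o_P(1).$$

By (14), the error term can be taken bounded. The pair $(x,\Psi)$ converges to $(X,X+X')$, where $X$ is standard Gaussian and $X'$ is independent of $X$. Using the uniform convergence of $p_w$, we find that for every $L$,

$$\limsup\int_{-L}^LK(a)\,da\le\sqrt{\frac J{2\pi}}\int_{-\infty}^\infty Ee^{-(a+X')^2/2J}\,da=J.$$

By (15), the rest of the integral is at most $C/L$. Letting $L\to\infty$ proves (10). ■

## B Derivatives of kernel functions

We prove (11). Regard an admissible $g$ as a function of $s$ that is constant along $w$. Put

$$\tilde g=g-Eg,\qquad G=m^{\gamma/2},\qquad\varepsilon=m^{-1/2}\log m.$$

Then $\|\tilde g\|_2\le1$, $\|g\|_{\mathcal G}\le G$ and $\sqrt m\,\varepsilon^{d+2}G\to0$. Constants $C$ may depend on $d$, $\sigma$, $F$ and the source distribution, but not on $m$ or $g$.

### B.1 Pointwise bounds

Let $\omega$ be a centered Gaussian vector with covariance $I-ww^T$. The Fourier description of $\mathcal G$ gives

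$$g(s)=E_\omega\big[\hat g(\omega)e^{i\omega^Ts/\ell}\big],\qquad E_\omega|\hat g|^2\le G^2.$$

Differentiating and applying the Cauchy–Schwarz inequality, we get

$$|\partial_k^jg|\le Cm^{-j/2}G,\qquad0\le j\le d+2. \tag{16}$$

Let $v\in\mathbb R^m$ and $1\le j\le d+1$. By the Gaussian Poincaré inequality, $\sum_kv_k\omega_k^j$ has variance at most $C|v|^2$. Its mean is

$$\mu_j\sum_kv_k(1-w_k^2)^{j/2}=\mu_j\sum_kv_k+O(|v|),$$

where $\mu_j$ is the $j$th standard Gaussian moment. Therefore

$$\Big|\sum_kv_k\partial_k^jg-(i/\ell)^j\mu_j\Big(\sum_kv_k\Big)g\Big|\le Cm^{-j/2}|v|\,G. \tag{17}$$

### B.2 The mean

Let $\chi$ be the quadratic polynomial with $E[\chi\phi]=E\phi''$ for all polynomials $\phi$ of degree at most two. It is centered. By Taylor's formula, $|E[\chi\phi]-E\phi''|\le C\|\phi'''\|_\infty$ for smooth $\phi$. Apply this to $g$ in each coordinate and use (16):

$$\Big|E\sum_k\partial_k^2g\Big|\le\Big|\operatorname{cov}\Big(\sum_k\chi(s_k),g\Big)\Big|+\frac{CG}{\sqrt m}\le C\Big(\sqrt m+\frac G{\sqrt m}\Big).$$

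By (17) with $j=2$ and $v=(1,\dots,1)$, the sum $\sum_k\partial_k^2g$ is within $CG/\sqrt m$ of $-g/\sigma^2$. This bounds $|Eg|$, and since $\|\tilde g\|_2\le1$,

$$E|g|\le C\big(\sqrt m+G/\sqrt m\big). \tag{18}$$

### B.3 Approximate integration by parts

The functional $\phi\mapsto E[\psi_d\phi-\phi']$ vanishes on polynomials of degree at most $d$. For a suitable constant $c$, the functional $\phi\mapsto E[\psi_d\phi-\phi'-c\,\phi^{(d+1)}]$ also vanishes in degree $d+1$. By Taylor's formula, it is then bounded by $C\|\phi^{(d+2)}\|_\infty$.

Apply this in the $k$th coordinate to $H=F(x)\tilde g$, multiply by $w_k$, and sum over $k$. By (16), $|\partial_k^{d+2}H|\le C\varepsilon^{d+2}G$. Also $\sum_k|w_k|\le\sqrt m$, and $\sum_kw_k\partial_kH=F'(x)\tilde g$ because $g$ is constant along $w$. We obtain

$$\operatorname{cov}(U,g)=c\,E\sum_kw_k\partial_k^{d+1}H+O(\sqrt m\,\varepsilon^{d+2}G).$$

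The error tends to zero. By Leibniz's rule, the remaining expectation is a fixed linear combination of the terms

$$E\Big[F^{(d+1-j)}(x)\sum_kv_k\partial_k^j\tilde g\Big],\qquad v_k=w_k^{d+2-j},\qquad0\le j\le d+1.$$

Here $|v|\le\varepsilon^{d+1-j}$. The sum $|\sum_kv_k|$ is at most $\varepsilon^{d-j}$ for $j\le d$, and is $o(\sqrt m)$ for $j=d+1$.

The term with $j=0$ is at most $C\varepsilon^d\to0$. For $j\ge1$ we use (17), whose right side is at most $C\varepsilon^{d+1}G\to0$. The multiple of $g$ in (17) is present only for even $j$, and by (18) it contributes at most

$$Cm^{-j/2}\Big|\sum_kv_k\Big|\Big(\sqrt m+\frac G{\sqrt m}\Big).$$

There are two cases.

- If $2\le j\le d$, this is at most $C\varepsilon^d(\sqrt m+G/\sqrt m)$. It tends to zero because $d\ge2$ and $\gamma<d+1$.
- If $j=d+1$, it is $o(m^{(1-d)/2})+o(m^{(\gamma-d-1)/2})$, which also tends to zero.

All the bounds are uniform in $g$, so (11) is proved. ■
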